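\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[boxed]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Ranking without clustering - statistical and computational thresholds for arbitrarily perturbed statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ranking without clustering}
\institute{}
\maketitle

\begin{abstract}
Objects to be ranked often fall into hidden domains, and only comparisons inside a domain are meaningful. Choromanski proposed to cluster the preference tournament and then to sort each cluster. His method assumes that comparisons between domains are random. We remove every assumption about these comparisons: an adversary chooses them after seeing the noise inside the domains. Clustering and then sorting can now fail with just two domains, but we show that ranking is still possible. For $n$ objects and any constant noise level below $\frac12$, one semidefinite program correctly orders almost all pairs in every domain of size $\omega(n^{2/3})$, without finding any domain. Under the planted clique hypothesis no polynomial-time algorithm does this for domains of size $o(n^{2/3})$. With unlimited time the threshold is $\Theta(\sqrt{n\log n})$. We also determine the optimal error above this threshold up to a factor $O(\sqrt{\log n})$. In particular, three domains already force $\Omega(n^{3/2})$ misordered pairs, against $O(n)$ for one domain.
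\end{abstract}

\section{Introduction}

\subsection{Background}

In preference-based ranking \cite{ailon} the input is a tournament that records one comparison for each pair of $n$ objects. The task is to answer queries asking which of two objects is better. Suppose that the tournament is obtained from a linear ordering by reversing each edge independently with a constant probability $p<\frac12$. Reading off the queried edge then gives error $p$. Using the whole tournament, one can correctly order all but $O(n)$ pairs \cite{braverman,mao}.

Choromanski \cite{choromanski} considered data for which no global ordering is meaningful. The objects are split into $k$ unknown domains, each with its own ordering, and the queries of interest lie inside the domains. In his planted partition model the edges between domains are independent, and their bias depends only on the pair of domains. He argued that clustering has to precede ranking, and gave a combinatorial clustering algorithm. Its analysis requires the noise between domains to exceed the noise inside them by a factor polynomial in $k$, and it requires $n$ to be exponential in $k$.

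In that model the meaningless comparisons are in fact useful, because their randomness reveals the domains. There is little reason to expect such help from data. Voters who compare unrelated objects may follow a systematic bias, which creates false domains. Similar objects may be judged by the same voters, which correlates the edges between domains with the mistakes made inside them. This leads to the question studied here. \emph{How large must a domain be if we want to rank it while assuming nothing about the rest of the tournament?}

\subsection{Our contribution - arbitrary comparisons between domains}

We answer this question up to constant factors, with and without a bound on the running time. Fix the noise level $p\in(0,\frac12)$ and a small target error. We want to rank every domain that has at least $s$ objects.

\begin{itemize}
\item In polynomial time this is possible for $s\ge Cn^{2/3}$. Under the planted clique hypothesis it is impossible for $s=o(n^{2/3})$.
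\item With unlimited time it is possible for $s\ge C\sqrt{n\log n}$ and impossible for $s\le c\sqrt{n\log n}$.
\item For $\sqrt n\le s\le cn$ the optimal fraction of misordered pairs is $\sqrt n/s$, up to a factor $O(\sqrt{\log n})$. We also obtain its dependence on $p$ as $p\to\frac12$.
\end{itemize}

Thus about $n^{1/3}$ domains of equal size can be ranked efficiently, and about $\sqrt{n/\log n}$ can be ranked in principle. Our algorithms never output clusters. This is unavoidable: every method that clusters and then sorts has error at least $\frac16$ on some instance with two large domains.

Both thresholds have the same explanation. Two typical sets of size $s$ share about $s^2/n$ objects. If a true and a false domain order these objects very differently, then the noise of the true domain contains an unusual structure of size $s^2/n$. Such structures do not exist above size $O(\log n)$, and their absence can be certified efficiently above size $O(\sqrt s)$. The equations $s^2/n=\log n$ and $s^2/n=\sqrt s$ give the two thresholds. Our upper bounds turn this into a minimax argument. The matching lower bounds come from one reduction, which converts a ranking algorithm into a test for a planted clique of size $O(\lceil s^2/n\rceil)$ in a graph with $O(s)$ vertices.

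The exponent $\frac23$ is caused by dependence between the adversary and the noise. If the edges between domains are arbitrary but independent of the noise, we show that size $\omega(\sqrt n\log^{3/2}n)$ suffices in polynomial time.

\subsection{Related work - ranked communities and semirandom models}

Besides \cite{choromanski}, the closest work is that of Kunisky, Spielman, Wein and Yu \cite{kunisky}. They plant one ranked community in a uniformly random tournament. For constant noise they efficiently recover the community and its ordering at size $\omega(\sqrt n)$, and they give low-degree evidence that the exponent is optimal. With unlimited time any polynomial size suffices in their model. Our results show that both thresholds change when the background is arbitrary. Jaiswal, Kumar and Yadav \cite{jaiswal} allow arbitrary edges at a set of bad objects. Their remaining edges are noiseless, and their guarantee is nontrivial when fewer than a third of the objects are bad. For us almost all objects may lie outside the domain being ranked. Other work on robust ranking lets the adversary control some of the voters \cite{suh} or add compared pairs \cite{yang}.

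The sizes $\sqrt{n\log n}$ and $n^{2/3}$ also occur for the semirandom planted clique problem of Feige and Kilian \cite{feige}, where the edges leaving the clique are random up to deletions. Steinhardt \cite{steinhardt} located its statistical threshold between $\sqrt n$ and $\sqrt{n\log n}$. Semidefinite programs reach $n^{2/3}$ \cite{charikar,mckenzie}. For that problem $n^{2/3}$ turned out not to be the limit, and later algorithms approach $\sqrt n$ \cite{buhai,blasiok}. For our problem it is the limit.

We use several known ideas. Upper bounds through small intersections of competing solutions, and lower bounds through overlapping solutions arranged in a grid or a finite plane, appear in \cite{steinhardt}. Turning a proof that competing solutions agree into a semidefinite program is standard in robust statistics \cite{hopkins,kothari}. The dyadic factorization of an ordering was used for ranking by Hazan, Kale and Shalev-Shwartz \cite{hazan}. Our algorithm for the independent case combines their approach with the specialists technique \cite{freund}. The device of hiding a planted clique instance in the common neighborhood of revealed vertices goes back to \cite{alon}.

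The rest of the paper has the following plan:
\begin{itemize}
\item Section 2 defines the model and the hardness assumption.
\item Section 3 describes the algorithms.
\item Section 4 states the upper and lower bounds.
\item Section 5 lists what remains open.
\item The Appendix contains the proofs, the running time analysis, the failure of clustering and the extension to weighted preferences.
\end{itemize}

\section{The model}

\subsection{Planted partition model with arbitrary cross edges}

Let $T$ be a tournament on $V=[n]$. We put $A_{uv}=1$ if $T$ has the edge $u\to v$, meaning that $u$ is preferred. We put $A_{uv}=-1$ if it has the edge $v\to u$, and $A_{uu}=0$. A \emph{local ranking} is a subset of $V$ with a linear ordering $\prec$. An edge $v\to u$ is \emph{backward} if $u\prec v$.

\begin{definition}
An \emph{instance with noise $p<\frac12$} consists of a partition of $V$ into local rankings, called \emph{domains}, and a distribution of $T$ with the following property. The \emph{inner edges}, those with both ends in one domain, are independent, and each is backward with probability at most $p$. The instance is \emph{$(k,s,p)$-balanced} if it has $k$ domains of size $s$ and each inner edge is backward with probability exactly $p$.
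\end{definition}

The remaining edges are the \emph{cross edges}. Their conditional distribution given the inner edges is unrestricted. Throughout, $\gamma=1-2p$. An algorithm sees $T$ and numerical parameters such as $p$ and $s$. It knows nothing else about the domains.

The output is an \emph{answer table} $q$, with $q_{uv}\ge0$ and $q_{uv}+q_{vu}=1$ for $u\ne v$. The query $\{u,v\}$ is answered with ``$u$ is better'' with probability $q_{uv}$. The error on a domain $D$ is
\[
\err_D(q)=\binom{|D|}{2}^{-1}\sum_{u,v\in D,\ u\prec v}q_{vu}.
\]
Always giving the more likely answer at most doubles it. We want a small error on \emph{each} large domain, so that the answers are good however the queries are divided among these domains. We say that an algorithm \emph{has error at most $\epsilon$} on $(k,s,p)$-balanced instances if $\E\,\err_D(q)\le\epsilon$ for every such instance and each of its domains.

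\subsection{The planted clique problem}

In the problem $\mathrm{PC}(N,\kappa,r)$ we have to distinguish the random graph $G(N,r)$ from the same graph with a clique added on $\kappa$ uniformly random vertices. The \emph{total error} of a test is the sum of its two error probabilities. The \emph{planted clique hypothesis at density $r$} says that for every $\kappa=o(\sqrt N)$, every randomized polynomial-time test has total error at least $\frac13$ for all large $N$. It is commonly assumed for every constant $r\in(0,1)$, even with $1-o(1)$ in place of $\frac13$; see \cite{brennan}.

\section{The Algorithm}

For a local ranking $R$, let $Z^R_{uv}=1$ if $u\prec v$ in $R$, and let $Z^R_{uv}=0$ otherwise. For a nonnegative matrix $Z$ define
\[
\loss(Z,q)=\sum_{u\ne v}Z_{uv}q_{vu}.
\]
Thus $\loss(Z^R,q)$ counts the mistakes of $q$ on $R$. We cannot tell true domains from false ones, so we look for one table that is good for all plausible domains at once. The plausible domains are represented by a convex set $\K$.

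\medskip
\begin{algorithm}[H]
\textbf{Algorithm 1 - RobustRanking}\\
\textbf{Input:} Tournament $T$, noise bound $p$, size $s$, precision $\epsilon$\\
\textbf{Output:} Answer table $q$\\
\Begin{
let $L=\lceil\log_2(2/\epsilon)\rceil$ and $\lambda=\lceil 8\sqrt s\rceil$\;
let $\K$ be the set defined by (K1)--(K4) below\;
output $q$ minimizing $\max_{Z\in\K}\loss(Z,q)$ up to an additive $\epsilon s^2/16$\;
}
\end{algorithm}
\medskip

Here $\K$ consists of the entrywise nonnegative $n\times n$ matrices $Z$ for which there are numbers $\mu_u\ge0$, vectors $a_u,b_u$ and an $n\times n$ matrix $W$ such that, for all $u,v\in V$,
\begin{gather}
\textstyle\sum_u\mu_u\le s,\tag{K1}\\
Z_{uv}=\langle a_u,b_v\rangle,\qquad \|a_u\|^2+\|b_u\|^2\le L\mu_u,\tag{K2}\\
Z_{uv}(A_{uv}-\gamma)\ge W_{uv},\tag{K3}\\
\begin{pmatrix}\lambda\,\mathrm{diag}(\mu)&W\\ W^{\top}&\lambda\,\mathrm{diag}(\mu)\end{pmatrix}\succeq0.\tag{K4}
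\end{gather}
The number $\mu_u$ is the fractional membership of $u$ in the domain. Condition (K2) relaxes the requirement that $Z$ be an ordering. Conditions (K3) and (K4) say that $T$ supports $Z$ with margin $\gamma$, up to noise of small spectral norm.

With unlimited time we can use a stricter test. Let $\Lambda=6\ln n/\gamma^2$. Call a local ranking $(S,\prec)$ \emph{plausible} if the following holds for every $U\subseteq S$ and every ordering $\prec'$ of $U$. If the set $\mathcal I=\{(u,v)\in U^2:u\prec v,\ v\prec' u\}$ has more than $\Lambda|U|$ elements, then $\sum_{(u,v)\in\mathcal I}A_{uv}>0$.

\medskip
\begin{algorithm}[H]
\textbf{Algorithm 2 - ExhaustiveRanking}\\
\textbf{Input:} Tournament $T$, noise bound $p$, size $s$\\
\textbf{Output:} Answer table $q$\\
\Begin{
let $\K^*$ be the convex hull of the $Z^R$ over all plausible $R$ of size $s$\;
output $q$ minimizing $\max_{Z\in\K^*}\loss(Z,q)$ (any $q$ if $\K^*=\emptyset$)\;
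}
\end{algorithm}
\medskip

The last algorithm is meant for cross edges that are independent of the noise. It fixes the answer for each pair before reading the edge of that pair. We write $x^+=\max(x,0)$.

\medskip
\begin{algorithm}[H]
\textbf{Algorithm 3 - OnlineRanking}\\
\textbf{Input:} Tournament $T$\\
\textbf{Output:} Answer table $q$\\
\Begin{
let $\eta=\sqrt{\ln(2n)/n}$ and let $G$ be the $n\times n$ zero matrix\;
\For{$t=1,\dots,n$}{
let $X_t$ be $\exp\left(\eta\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)\right)$ divided by its trace\;
let $Z$ be the upper right $n\times n$ block of $X_t$\;
\For{all $u\ne v$ with $u+v\equiv t \pmod n$}{
let $q_{uv}=Z_{uv}^+/(Z_{uv}^++Z_{vu}^+)$, or $\frac12$ if the denominator is $0$\;
let $G_{uv}=(1-q_{uv})A_{uv}$ if $Z_{uv}\ge0$, and $G_{uv}=1$ otherwise\;
}}
output $q$\;
}
\end{algorithm}

\section{Main theoretical results}

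We begin with the upper bounds. They hold for every instance with noise $p$, whatever the number and the sizes of the other domains.

\begin{theorem}\label{thm:sdp}
Let $0<\epsilon<1$, let $L=\lceil\log_2(2/\epsilon)\rceil$, and suppose that
\[
n\ge s\ge\Bigl(\frac{300\,L\,n}{\gamma\epsilon^2}\Bigr)^{2/3}.
\]
Then RobustRanking runs in polynomial time. With probability at least $1-ne^{-3s}$ its output satisfies $\err_D(q)\le\epsilon$ for all domains $D$ with $|D|\ge s$.
\end{theorem}

\begin{theorem}\label{thm:exh}
Let $2\le s\le n$. With probability at least $1-2n^{-4}$ the output of ExhaustiveRanking satisfies
\[
\err_D(q)\le\frac{14\sqrt{n\ln n}}{\gamma s}
\]
for all domains $D$ with $|D|\ge s$.
\end{theorem}

The following reduction shows that both size requirements are optimal. In all lower bounds $n=ks$.

\begin{theorem}\label{thm:red}
Fix rationals $0<p<\frac12$ and $0<r\le\frac{p}{1-p}$. Let $s$ be even, let $k\ge2$, and put
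\[
N=100s,\qquad \kappa=\Bigl\lceil\frac{4000}{r}\Bigl\lceil\frac sk\Bigr\rceil\Bigr\rceil .
\]
Assume that $\kappa\le\sqrt{rN}$. Any algorithm with error at most $r/40$ on $(k,s,p)$-balanced instances yields a test for $\mathrm{PC}(N,\kappa,r)$ with total error below $\frac13$. The test calls the algorithm once and takes $\mathrm{poly}(n)$ additional time.
\end{theorem}

\begin{corollary}\label{cor}
Fix $p$ and $r$ as in Theorem~\ref{thm:red}.
\begin{itemize}
\item[(a)] There is $c>0$ such that, if $s$ is even and large enough and $s\le c\sqrt{n\ln n}$, then no algorithm has error at most $r/40$ on $(k,s,p)$-balanced instances.
\item[(b)] Assume the planted clique hypothesis at density $r$. Let $k=k(s)\le s$ be computable in time $\mathrm{poly}(s)$, with $s=o(n^{2/3})$. Then every polynomial-time algorithm has error above $r/40$ on $(k,s,p)$-balanced instances, for all large even $s$.
\end{itemize}
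\end{corollary}

The case $k>s$ is covered by (a). For $p\ge\frac13$ one can take the usual density $r=\frac12$.

Theorem~\ref{thm:exh} is also nearly optimal far above the threshold, and for noise close to $\frac12$.

\begin{theorem}\label{thm:rate}
Let $0<p<\frac12$, $g=\lceil\frac1{2p}\rceil$, $k\ge2g-1$ and $s\ge2$. If an algorithm has error at most $\epsilon$ on $(k,s,p)$-balanced instances, then
\[
\epsilon\ge\frac1{24g}\min\Bigl(1,\frac{\sqrt n}{\gamma s}\Bigr).
\]
\end{theorem}

For $p\ge\frac14$ we have $g=2$. Three domains then force $\Omega(\min(n^2,n^{3/2}/\gamma))$ misordered pairs, whereas for one domain the optimum is $\Theta(\min(n^2,n/\gamma^2))$ \cite{mao}.

Finally, the barrier at $n^{2/3}$ disappears if the adversary does not see the noise.

\begin{theorem}\label{thm:ind}
Suppose that the collection of cross edges is independent of the collection of inner edges. Then the output of OnlineRanking satisfies, for every domain $D$ of size $m\ge2$,
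\[
\E\,\err_D(q)\le\frac{2\lceil\log_2m\rceil\sqrt{n\ln(2n)}}{\gamma(m-1)}.
\]
\end{theorem}

This covers the planted partition model of \cite{choromanski}, with no condition on the probabilities of the cross edges.

\section{Conclusions and future work}

A large domain can be ranked without being identified and without any model for the comparisons that leave it. For constant noise, the required size is of order $\sqrt{n\log n}$ in principle. Under the planted clique hypothesis it is of order $n^{2/3}$ in polynomial time.

Three questions about efficient algorithms remain open. First, we do not know their optimal error above the threshold. For domains of linear size and constant noise, Theorem~\ref{thm:sdp} gives $O(n^{7/4}\sqrt{\log n})$ mistakes, while our lower bound is $\Omega(n^{3/2})$. Second, our reduction treats constant noise only, so the dependence on $\gamma$ in Theorem~\ref{thm:sdp} may not be optimal. Third, Corollary~\ref{cor} concerns the worst domain. For the error averaged over domains of equal size the statistical threshold is still $n^{1/2+o(1)}$, at least for $p=\frac14$ (Section~\ref{app:avg}). We have not determined the computational threshold for that average.

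\begin{thebibliography}{99}
\bibitem{ailon} N. Ailon, M. Mohri. Preference-based learning to rank. Machine Learning 80, 2010.
\bibitem{braverman} M. Braverman, E. Mossel. Noisy sorting without resampling. SODA 2008.
\bibitem{mao} C. Mao, J. Weed, P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. ALT 2018.
\bibitem{choromanski} K. Choromanski. Learning how to rank from heavily perturbed statistics - digraph clustering approach. arXiv:1504.01118, 2015.
\bibitem{kunisky} D. Kunisky, D. A. Spielman, A. S. Wein, X. Yu. Statistical inference of a ranked community in a directed graph. arXiv:2411.19885, 2024.
\bibitem{jaiswal} R. Jaiswal, A. Kumar, J. Yadav. Robust-sorting and applications to Ulam-median. arXiv:2502.07653, 2025.
\bibitem{suh} C. Suh, V. Y. F. Tan, R. Zhao. Adversarial top-$K$ ranking. arXiv:1602.04567, 2016.
\bibitem{yang} Y. Yang, A. Chen, L. Orecchia, C. Ma. Top-$K$ ranking with a monotone adversary. arXiv:2402.07445, 2024.
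\bibitem{feige} U. Feige, J. Kilian. Heuristics for semirandom graph problems. J. Comput. Syst. Sci. 63, 2001.
\bibitem{steinhardt} J. Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120, 2017.
\bibitem{charikar} M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
\bibitem{mckenzie} T. McKenzie, H. Mehta, L. Trevisan. A new algorithm for the robust semi-random independent set problem. SODA 2020.
\bibitem{buhai} R.-D. Buhai, P. K. Kothari, D. Steurer. Algorithms approaching the threshold for semi-random planted clique. STOC 2023.
\bibitem{blasiok} J. B{\l}asiok, R.-D. Buhai, P. K. Kothari, D. Steurer. Semirandom planted clique and the restricted isometry property. FOCS 2024.
\bibitem{hopkins} S. B. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
\bibitem{kothari} P. K. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
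\bibitem{hazan} E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.
\bibitem{freund} Y. Freund, R. E. Schapire, Y. Singer, M. K. Warmuth. Using and combining predictors that specialize. STOC 1997.
\bibitem{alon} N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld, N. Xie. Testing $k$-wise and almost $k$-wise independence. STOC 2007.
\bibitem{brennan} M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
\bibitem{vershynin} R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
\bibitem{diaconis} P. Diaconis, D. Freedman. Finite exchangeable sequences. Ann. Probab. 8, 1980.
\bibitem{arora} S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. J. ACM 63, 2016.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.
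\end{thebibliography}

\newpage
\section{Appendix}

\subsection{Introduction}

We first collect the tools and then prove the theorems in the order in which they were stated. For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

\subsection{Tools}

We use four standard facts.
\begin{itemize}
\item[(F1)] (Hoeffding.) A sum of independent variables with ranges of lengths $c_i$ exceeds its mean by at least $x$ with probability at most $\exp(-2x^2/\sum_i c_i^2)$. The same bound holds for the lower tail.
\item[(F2)] There is a set $\mathcal N$ of at most $9^m$ unit vectors in $\mathbb R^m$ such that $\|M\|\le2\max_{x,y\in\mathcal N}x^\top My$ for every $m\times m$ matrix $M$ \cite[Chapter 4]{vershynin}.
\item[(F3)] Draw $s$ balls from an urn with $N$ balls of two colors. The color sequences obtained with and without replacement are at total variation distance at most $4s/N$ \cite{diaconis}.
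\item[(F4)] (Matrix multiplicative weights \cite{arora}.) Let $M_1,\dots,M_n$ be symmetric $d\times d$ matrices with $\|M_t\|\le1$, and let $0<\eta\le1$. Let $X_t$ be $\exp(\eta\sum_{j<t}M_j)$ divided by its trace. Then
\[
\lambda_{\max}\Bigl(\sum_tM_t\Bigr)\le\sum_t\langle M_t,X_t\rangle+\eta n+\frac{\ln d}{\eta}.
\]
\end{itemize}

The first lemma says that a good table exists if no mixture of candidate domains contradicts itself too often. Terms with a zero denominator are omitted from the sums.

\begin{lemma}\label{lem:minimax}
Let $\K$ be a nonempty compact convex set of nonnegative matrices. Suppose that for each $Z\in\K$ there is a nonnegative vector $\mu$ such that $Z_{uv}=0$ whenever $\mu_u\mu_v=0$, and
\[
\sum_u\mu_u\le\sigma,\qquad\sum_{u\ne v}\frac{Z_{uv}Z_{vu}}{\mu_u\mu_v}\le\Gamma .
\]
Then $\min_q\max_{Z\in\K}\loss(Z,q)\le\frac12\sigma\sqrt\Gamma$.
\end{lemma}

\begin{proof}
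The loss is bilinear, so by the minimax theorem we may choose $q$ after $Z$. For a fixed $Z$ the best table pays $\min(Z_{uv},Z_{vu})$ for the pair $\{u,v\}$. By the Cauchy--Schwarz inequality its loss is at most
\[
\frac12\sum_{u\ne v}\sqrt{Z_{uv}Z_{vu}}\le\frac12\sqrt\Gamma\Bigl(\sum_{u,v}\mu_u\mu_v\Bigr)^{1/2}\le\frac12\sigma\sqrt\Gamma .
\]
\qed
\end{proof}

Let $D$ be a domain of size $m$. Split it into an earlier and a later half, with sizes differing by at most one. Repeat this inside each part, for $L$ rounds in total. Put $Z^{D,L}_{uv}=1$ if $u,v\in D$ end in different parts and $u\prec v$. Put $Z^{D,L}_{uv}=0$ otherwise.

\begin{lemma}\label{lem:dyadic}
We have $Z^{D,L}_{uv}=\langle a_u,b_v\rangle$ for vectors that vanish outside $D$ and satisfy $\|a_u\|^2+\|b_u\|^2\le L$. At most $2^{-L}\binom m2$ pairs of $D$ end in the same part, and none do if $2^L\ge m$.
\end{lemma}

\begin{proof}
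Use one coordinate for each split. Let $a_u$ indicate the splits in which $u$ goes to the earlier half, and let $b_u$ indicate those in which it goes to the later half. Each vertex takes part in at most $L$ splits, and each pair is separated at most once. This proves the first claim. The final part of a vertex contains at most $\lceil m/2^L\rceil-1\le(m-1)/2^L$ other vertices, which proves the second. \qed
\end{proof}

Theorems~\ref{thm:red} and~\ref{thm:rate} use \emph{two-sided} tournaments. In these, $V$ is the disjoint union of two linearly ordered sets $V_1,V_2$. The edges inside $V_1$ and inside $V_2$ are backward with probability $p$. They are independent of each other and of all other random choices.

\begin{lemma}\label{lem:two}
Let $T$ be two-sided and let $n=ks$. Let $D$ be a fixed set of size $s$ such that $s$ divides $|V_1\setminus D|$ and $|V_2\setminus D|$. Suppose that the edges between $D\cap V_1$ and $D\cap V_2$ are independent, and that each goes from $V_1$ to $V_2$ with probability $1-p$. Then $T$ comes from a $(k,s,p)$-balanced instance in which $D$ is a domain and $D\cap V_1$ precedes $D\cap V_2$. The same holds with the sides exchanged.
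\end{lemma}

\begin{proof}
Split $V_1\setminus D$ and $V_2\setminus D$ into sets of size $s$. Use the inherited orderings on these sets and on the two parts of $D$. All inner edges are then independent and backward with probability $p$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sdp}}

We first show that true domains belong to $\K$ after scaling.

\begin{lemma}\label{lem:feasible}
Let $D$ be a domain of size $m\ge s$, and let $\tau=s/m$. With probability at least $1-e^{-3m}$ we have $\tau^2Z^{D,L}\in\K$.
\end{lemma}

\begin{proof}
Let $W^*_{uv}=Z^{D,L}_{uv}(A_{uv}-\E A_{uv})$. This matrix is supported on $D\times D$. Its entries are centered, and they are independent because each inner edge occurs at most once. For unit vectors $x,y$, the term $x_uW^*_{uv}y_v$ has a range of length at most $2|x_uy_v|$. By (F1), $x^\top W^*y\ge4\sqrt m$ has probability at most $e^{-8m}$. By (F2), $\|W^*\|\le8\sqrt m$ except with probability $81^me^{-8m}\le e^{-3m}$.

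Assume this bound. Take $\mu=\tau\mathbf 1_D$ and $W=\tau^2W^*$, and multiply the vectors of Lemma~\ref{lem:dyadic} by $\tau$. Condition (K1) is clear, and (K2) holds because $\tau^2\le\tau$. Condition (K3) holds because $\E A_{uv}\ge\gamma$ for $u\prec v$. Finally $\|W\|\le8\sqrt s\,\tau^{3/2}\le\lambda\tau$, which gives (K4). \qed
\end{proof}

The next lemma holds for every tournament. This is why the cross edges cannot do harm.

\begin{lemma}\label{lem:conflict}
If $Z\in\K$ and $\mu$ is as in (K1)--(K4), then $Z_{uv}=0$ whenever $\mu_u\mu_v=0$, and
\[
\sum_{u,v}\frac{Z_{uv}Z_{vu}}{\mu_u\mu_v}\le\frac{\lambda Ln}{2\gamma}.
\]
\end{lemma}

\begin{proof}
The first claim follows from (K2). Let $w_u=1/\mu_u$ if $\mu_u>0$, and $w_u=0$ otherwise. We test $W$ against the nonnegative matrix $F_{uv}=w_uw_vZ_{vu}$. By (K3),
\[
\langle W,F\rangle\le\sum_{u,v}w_uw_vZ_{uv}Z_{vu}(A_{uv}-\gamma)=-\gamma\sum_{u,v}w_uw_vZ_{uv}Z_{vu}.
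\]
The terms containing $A$ cancel because $A_{vu}=-A_{uv}$.

On the other hand, (K4) gives $x^\top Wy\ge-\frac\lambda2\sum_u\mu_u(x_u^2+y_u^2)$ for all $x,y\in\mathbb R^n$. Note that $F_{uv}=\langle w_ub_u,w_va_v\rangle$. Apply the inequality with $x_u=w_ub_u(i)$ and $y_v=w_va_v(i)$, and sum over the coordinates $i$. By (K2),
\[
\langle W,F\rangle\ge-\frac\lambda2\sum_u\mu_uw_u^2\bigl(\|a_u\|^2+\|b_u\|^2\bigr)\ge-\frac{\lambda Ln}2 .
\]
Comparing the two bounds proves the lemma. \qed
\end{proof}

We can now prove the theorem. The set $\K$ is a projection of the bounded feasible set of a semidefinite program, and it contains $0$. Hence it is nonempty, compact and convex. Lemmas~\ref{lem:minimax} and~\ref{lem:conflict}, together with $\lambda\le9\sqrt s$, give
\[
\min_q\max_{Z\in\K}\loss(Z,q)\le s^2\sqrt{\frac{9Ln}{8\gamma s^{3/2}}}\le\epsilon s^2\sqrt{\frac9{2400}}\le\frac{\epsilon s^2}{16}.
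\]
So the output $q$ has loss at most $\epsilon s^2/8$ on all of $\K$.

With probability at least $1-ne^{-3s}$, the conclusion of Lemma~\ref{lem:feasible} holds for all domains of size at least $s$. For such a domain, of size $m$,
\[
\loss(Z^{D,L},q)\le\frac{\epsilon m^2}8\le\frac\epsilon2\binom m2 .
\]
By Lemma~\ref{lem:dyadic} this loss counts all pairs of $D$ except for a fraction $2^{-L}\le\epsilon/2$. Therefore $\err_D(q)\le\epsilon$. The running time is treated in Section~\ref{app:time}. \qed

\subsection{Proof of Theorem~\ref{thm:exh}}

We first check that all domains are plausible with high probability. Fix a set $U$ of $j\ge2$ vertices of one domain, and an ordering $\prec'$ of $U$ with $|\mathcal I|>\Lambda j$. By (F1), $\sum_{\mathcal I}A_{uv}\le0$ has probability at most $\exp(-\gamma^2|\mathcal I|/2)\le n^{-3j}$. Over all domains there are at most $n^j$ choices of $(U,\prec')$. So the failure probability is at most $\sum_{j\ge2}n^{-2j}\le2n^{-4}$. Assume from now on that all domains are plausible. Then so are their subsets.

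Consider any two plausible local rankings, on sets $S$ and $S'$. Call a pair in $S\cap S'$ a \emph{conflict} if they order it differently. No set $U\subseteq S\cap S'$ contains more than $\Lambda|U|$ conflicts. Otherwise we could test each ranking against the ordering of the other, and $\sum_{\mathcal I}A_{uv}$ would be both positive and negative. Hence every nonempty $U\subseteq S\cap S'$ has a vertex that lies in at most $2\Lambda$ conflicts inside $U$. Delete such vertices one at a time. This shows that for any weights $0\le w_u\le n/s$,
\begin{equation}\label{eq:deg}
\sum_{\text{conflicts }\{u,v\}}w_uw_v\le\frac{2\Lambda n}s\sum_{u\in S\cap S'}w_u .
\end{equation}

Now let $Z\in\K^*$. Write $Z=\E Z^R$ for a random plausible $R=(S,\prec)$ of size $s$. Put $\pi_u=\mathbb P(u\in S)$, $\mu_u=\pi_u+s/n$ and $w_u=1/\mu_u$. Then $\sum_u\mu_u=2s$. Apply (\ref{eq:deg}) to two independent copies of $R$. The pair $\{u,v\}$ is a conflict with probability $2Z_{uv}Z_{vu}$, so taking expectations gives
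\[
\sum_{u\ne v}\frac{Z_{uv}Z_{vu}}{\mu_u\mu_v}\le\frac{2\Lambda n}s\sum_u\frac{\pi_u^2}{\mu_u}\le2\Lambda n .
\]
By Lemma~\ref{lem:minimax} the output has loss at most $s\sqrt{2\Lambda n}$ on every $s$-element subset of every domain. Since $\binom s2\ge s^2/4$, its error on such a subset is at most $4\sqrt{12\,n\ln n}/(\gamma s)$. The error on a domain is the average of the errors on its $s$-element subsets, and $4\sqrt{12}<14$. \qed

\subsection{Proof of Theorem~\ref{thm:red} and Corollary~\ref{cor}}

We blow up a random bipartite graph into a tournament. A domain that takes one vertex from each block sees the graph as noise, so the algorithm has to overrule a typical edge of the graph. A domain that lies in the blocks of a biclique sees the graph as signal, so the algorithm has to follow a typical edge of the biclique. The algorithm therefore tells these two kinds of edges apart.

Put $h=s/2$, $t=\lceil s/k\rceil$ and $\epsilon=r/40$. We will repeatedly use that the algorithm makes at most $\epsilon\binom s2\le2\epsilon h^2$ mistakes on a domain in expectation.

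\paragraph{The tournament.}
Choose odd numbers $m_1,m_2\ge k-1$ with $m_1+m_2=2k$. Let $V_1$ consist of blocks $X_1,\dots,X_h$ of size $m_1$, and let $V_2$ consist of blocks $Y_1,\dots,Y_h$ of size $m_2$. Then $s$ divides $|V_1|-h$ and $|V_2|-h$. Define $p_0$ by
\[
r(1-p)+(1-r)p_0=p .
\]
The assumptions on $p$ and $r$ give $p_0\in[0,1]$.

For a bipartite graph $B\subseteq[h]^2$ we define a two-sided tournament $T(B)$. Independently for all $u\in X_i$ and $v\in Y_j$, we choose the direction $v\to u$ with probability $1-p$ if $(i,j)\in B$, and with probability $p_0$ otherwise. Let $q$ be the output of the algorithm on $T(B)$, and put
\[
F(B,i,j)=\E\,q_{vu}.
\]
The expectation is over $T(B)$, the coins of the algorithm, and uniformly random $u\in X_i$ and $v\in Y_j$.

\paragraph{A random graph is overruled.}
Let $B$ contain each pair independently with probability $r$. Fix a set $D$ with one vertex in each block. The edges between $D\cap V_1$ and $D\cap V_2$ correspond to different pairs $(i,j)$, so they are independent. Each goes from $V_2$ to $V_1$ with probability $p$. By Lemma~\ref{lem:two}, $D$ is a domain of a balanced instance, with $D\cap V_1$ first. Averaging over the choice of $D$ gives $\sum_{i,j}\E F(B,i,j)\le2\epsilon h^2$. Hence, for a uniformly random pair $(i,j)$,
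\begin{equation}\label{eq:null}
\E\bigl[F(B,i,j)\mid(i,j)\in B\bigr]\le2\epsilon/r=0.05 .
\end{equation}

\paragraph{A biclique is followed.}
Now fix any graph $B$ that contains $I\times J$, where $|I|,|J|\ge t$. Each of the sets $\bigcup_{i\in I}X_i$ and $\bigcup_{j\in J}Y_j$ has at least $t(k-1)\ge h$ vertices. Let $D$ consist of $h$ vertices from each. By Lemma~\ref{lem:two}, $D$ is a domain of a balanced instance, this time with $D\cap V_2$ first. Averaging over $D$ shows that the mean of $1-F(B,i,j)$ over $I\times J$ is at most $2\epsilon$. If instead $|I|<t$ or $|J|<t$, then $|I||J|\le t(|I|+|J|)$. So whenever $I\times J\subseteq B$,
\[
\sum_{(i,j)\in I\times J}\bigl(1-F(B,i,j)\bigr)\le2\epsilon|I||J|+t(|I|+|J|).
\]

Define
\[
\alpha=\frac\kappa N,\qquad\beta=\frac r{1-\alpha(1-r)}\in[r,1],\qquad\rho=\alpha\beta .
\]
Then $\beta=\rho+(1-\rho)r$ and $\rho h\ge r\kappa/200\ge20t$. In the \emph{biclique model}, $I$ and $J$ contain each index independently with probability $\rho$. The graph $B$ contains $I\times J$, and contains each other pair independently with probability $r$. Take expectations in the last inequality and divide by $(\rho h)^2$. For a uniformly random pair $(i,j)$ we obtain
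\begin{equation}\label{eq:planted}
\E\bigl[1-F(B,i,j)\mid i\in I,\ j\in J\bigr]\le2\epsilon+\frac{2t}{\rho h}\le0.15 .
\end{equation}

\paragraph{The test.}
It remains to produce a pair inside the biclique without knowing the clique. Let $H$ be the input graph. Use its first $h$ vertices as left indices and its next $h$ vertices as right indices. Choose $(i,j)$ uniformly, and build $B$ with independent coins as follows.
\begin{enumerate}
\item Put $(i,j)$ in $B$.
\item Put each pair $(x,j)$ with $x\ne i$, and each pair $(i,y)$ with $y\ne j$, in $B$ with probability $\beta$.
\item Let $x\ne i$ and $y\ne j$. If $(x,j)$ and $(i,y)$ are both in $B$, copy the status of $(x,y)$ from $H$. Otherwise put $(x,y)$ in $B$ with probability $r$.
\end{enumerate}
Run the algorithm on $T(B)$, choose $u\in X_i$ and $v\in Y_j$ uniformly, and answer ``planted'' with probability $q_{vu}$. Given $(B,i,j)$, this answer has probability $F(B,i,j)$.

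Suppose that $H$ has no planted clique. Then $(B,i,j)$ has the conditional distribution in (\ref{eq:null}), except that fewer than $s$ independent pairs have probability $\beta$ instead of $r$. Each of them contributes at most $(\beta-r)^2/(r(1-r))\le\alpha^2/r$ to the relative entropy. By Pinsker's inequality the total variation distance is at most
\[
\alpha\sqrt{\frac s{2r}}=\frac\kappa{\sqrt{200\,rN}}<0.08 .
\]
So the test errs with probability at most $0.13$.

Suppose that $H$ has a planted clique. By (F3), at a cost of $0.04$ in total variation, we may assume that the $s$ vertices we use belong to the clique independently with probability $\alpha$. Let $I$ consist of $i$ and of all left clique vertices $x\ne i$ with $(x,j)\in B$. Define $J$ symmetrically. Given $(i,j)$, each $x\ne i$ lies in $I$ independently with probability $\alpha\beta=\rho$. If $x\notin I$, then $(x,j)\in B$ with probability $(\beta-\rho)/(1-\rho)=r$. The same holds independently on the right side.

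Condition on the clique and on step 2, and take $x\ne i$ and $y\ne j$. If $(x,y)\in I\times J$, the pair is copied from a clique edge and belongs to $B$. Any other pair is either copied from a pair not contained in the clique or sampled afresh. Such pairs belong to $B$ independently with probability $r$. Thus $(B,I,J)$ follows exactly the biclique model conditioned on $i\in I$ and $j\in J$. By (\ref{eq:planted}) the test errs with probability at most $0.15+0.04$.

The total error is at most $0.32$, which proves Theorem~\ref{thm:red}. \qed

\paragraph{Proof of Corollary~\ref{cor}.}
In (b), the condition $s=o(n^{2/3})$ is equivalent to $s/k=o(\sqrt s)$. Hence $\kappa=o(\sqrt N)$. Since $n\le s^2$, the test runs in time $\mathrm{poly}(N)$, and the claim follows.

In (a), either $k\ge s$ and $\lceil s/k\rceil=1$, or $n<s^2$ and $s/k=s^2/n\le2c^2\ln s$. For small $c$ and large $s$, both cases give $k\ge2$ and $\kappa\le\log_{1/r}N$. At this size no test can succeed, by the following standard computation. The second moment of the likelihood ratio under $G(N,r)$ is $\E\,r^{-\binom X2}$, where $X$ is the size of the intersection of two independent random $\kappa$-sets. For $x\le\kappa$ we have $\mathbb P(X=x)\le(\kappa^2/N)^x$ and $r^{-\binom x2}\le N^{x/2}$. So the second moment is at most $\sum_{x\ge0}(\kappa^2/\sqrt N)^x=1+o(1)$. Every test therefore has total error $1-o(1)$, and Theorem~\ref{thm:red} gives the claim. \qed

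\subsection{Proof of Theorem~\ref{thm:rate}}

We construct one distribution of tournaments that has many valid descriptions, which disagree on many pairs. Note that $g\ge2$, so $k\ge3$.

\paragraph{Parameters.}
Let $M=\min(s,\sqrt n/\gamma)$, and put
\[
m=\min\Bigl(\max\Bigl(1,\Bigl\lfloor\frac1{4\gamma^2}\Bigr\rfloor\Bigr),\Bigl\lfloor\frac s2\Bigr\rfloor\Bigr),\qquad
\ell=\Bigl\lfloor\frac{\min(s,\sqrt{nm})}{2m}\Bigr\rfloor,\qquad h=s-\ell m .
\]
We have $m\ge\min(\frac1{8\gamma^2},\frac s3)$ and $n\ge3s$, so $\sqrt{nm}\ge M/3$. We also have $s\ge2m$ and $n\ge4m$, so $\ell\ge1$. It follows that
\[
M/12\le\ell m\le s/2,\qquad\ell^2m\le n/4,\qquad h\ge s/2 .
\]

\paragraph{A coupling.}
Let $P_+$ and $P_-$ be the laws of $m$ independent signs with mean $\gamma$ and $-\gamma$ respectively. Let $\omega=\sum_z\min(P_+(z),P_-(z))$. We claim that $\omega\ge1/g$. If $m=1$, then $\omega=2p\ge1/g$. If $m\ge2$, then $m\le1/(4\gamma^2)$. The Hellinger affinity of $P_+$ and $P_-$ is $(1-\gamma^2)^{m/2}$, so
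\[
1-\omega\le\sqrt{1-(1-\gamma^2)^m}\le\gamma\sqrt m\le\tfrac12 ,
\]
and the claim holds again. Let $Q=\min(P_+,P_-)/\omega$. Then $Q/g\le P_\pm$ pointwise, so there are distributions $Q_\pm$ with
\begin{equation}\label{eq:mix}
P_\pm=\tfrac1gQ+\bigl(1-\tfrac1g\bigr)Q_\pm .
\end{equation}

\paragraph{The tournament.}
We use a two-sided tournament with
\[
|V_1|=\ell m+s\bigl\lfloor\tfrac{k-1}2\bigr\rfloor\ge n/4,\qquad|V_2|=h+s\bigl\lceil\tfrac{k-1}2\bigr\rceil\ge gh .
\]
In $V_1$ choose disjoint blocks $X_{ij}$ of size $m$, for $i,j\in[\ell]$. In $V_2$ choose $h$ disjoint groups of size $g$. Let $C_1^+,\dots,C_\ell^+,C_1^-,\dots,C_\ell^-$ be independent random sets. Each of them takes one uniformly random vertex from every group, independently over the groups.

Given these sets, draw the vectors $(A_{uv})_{u\in X_{ij}}$ independently for all $i,j$ and all $v\in V_2$. Use the law $Q$ if $v\in C_i^+\cap C_j^-$, the law $Q_+$ if $v\in C_i^+\setminus C_j^-$, and the law $Q_-$ if $v\in C_j^-\setminus C_i^+$. Direct all remaining edges between the sides from $V_1$ to $V_2$.

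The sets
\[
D_i^+=C_i^+\cup\bigcup_jX_{ij},\qquad D_j^-=C_j^-\cup\bigcup_iX_{ij}
\]
have size $s$. Fix $i$ and condition on $C_i^+$ alone. Its vertices lie in different groups. Hence the events $v\in C_j^-$, for $v\in C_i^+$ and $j\in[\ell]$, are independent and have probability $1/g$. By (\ref{eq:mix}) the corresponding vectors $(A_{uv})_{u\in X_{ij}}$ are independent with law $P_+$. By Lemma~\ref{lem:two} the conditional distribution is a balanced instance in which $D_i^+$ is a domain, with its part in $V_1$ first. In the same way, conditioned on $C_j^-$ alone, $D_j^-$ is a domain with its part in $V_2$ first.

The algorithm therefore makes at most $\epsilon s^2/2$ mistakes in expectation on each of these $2\ell$ local rankings. But every pair with $u\in X_{ij}$ and $v\in C_i^+\cap C_j^-$ is ordered in opposite ways by $D_i^+$ and $D_j^-$. It contributes $q_{vu}+q_{uv}=1$ to the total number of mistakes. The expected number of such pairs is $\ell^2mh/g$. Hence $\epsilon\ell s^2\ge\ell^2mh/g$, and
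\[
\epsilon\ge\frac{\ell m\,h}{g\,s^2}\ge\frac M{24\,g\,s}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:ind}}

Let $G_t$ consist of the entries of $G$ that are set in round $t$, and let $M_t=\left(\begin{smallmatrix}0&G_t\\G_t^\top&0\end{smallmatrix}\right)$. The pairs treated in one round form a matching, and all entries lie in $[-1,1]$. Hence $\|M_t\|\le1$. A pair $\{u,v\}$ treated in round $t$ contributes at most
\[
Z^+_{uv}q_{vu}A_{uv}+Z^+_{vu}q_{uv}A_{vu}=0
\]
to $\langle G_t,Z\rangle$. So $\langle M_t,X_t\rangle\le0$. By (F4) the final matrix satisfies
\[
\|G\|=\lambda_{\max}\Bigl(\sum_tM_t\Bigr)\le2\sqrt{n\ln(2n)} .
\]

Let $D$ be a domain of size $m$, and let $L=\lceil\log_2m\rceil$. We always have $G_{uv}\ge q_{vu}A_{uv}$ for $u\ne v$. By Lemma~\ref{lem:dyadic},
\[
\sum_{u,v\in D,\ u\prec v}q_{vu}A_{uv}\le\langle Z^{D,L},G\rangle\le\frac{\|G\|}2\sum_u\bigl(\|a_u\|^2+\|b_u\|^2\bigr)\le Lm\sqrt{n\ln(2n)} .
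\]
The number $q_{vu}$ depends only on edges from earlier rounds. By assumption these are jointly independent of the inner edge $A_{uv}$. Hence $\E[q_{vu}A_{uv}]\ge\gamma\,\E q_{vu}$ for $u\prec v$. Taking expectations and dividing by $\gamma\binom m2$ completes the proof. \qed

\subsection{Time complexity of the algorithms}\label{app:time}

Replace the vectors in (K2) by their Gram matrix. Then (K1)--(K4) and the nonnegativity conditions form a semidefinite program with $O(n^2)$ variables, all bounded by $\mathrm{poly}(n)$. It has an explicit point at which every inequality holds with slack $1/\mathrm{poly}(n)$. Take $\mu_u=\frac s{2n}$, and let both diagonal blocks of the Gram matrix be $\frac{Ls}{8n}$ times the identity. Let all entries of $Z$ equal $\delta=\frac1{100n^2}$, and let all entries of $W$ equal $-3\delta$.

So the ellipsoid method \cite{gls} evaluates $f(q)=\max_{Z\in\K}\loss(Z,q)$ to any precision, in time polynomial in $n$ and in the number of bits. The function $f$ is convex and $\mathrm{poly}(n)$-Lipschitz on a cube. It can therefore be minimized to the required accuracy in polynomial time as well.

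\textit{OnlineRanking} computes $n$ matrix exponentials. Computing the matrices $X_t$ to $\mathrm{poly}(n)$ bits changes the bound $\langle M_t,X_t\rangle\le0$, and hence the final bound, by an exponentially small amount. \textit{ExhaustiveRanking} takes exponential time.

\subsection{\textit{RobustRanking} versus clustering methods}

Consider any algorithm that partitions $V$, orders each part, and answers queries between parts by a fair coin. The algorithm of \cite{choromanski} has this form, with unclustered vertices viewed as singletons. So does any algorithm that outputs a global ordering.

\begin{proposition}
Let $n$ be divisible by $3$ and let $0\le p<\frac12$. For every algorithm of this form there is an instance with two domains, of sizes $2n/3$ and $n/3$, on which the larger domain $D$ has $\E\,\err_D(q)\ge\frac16$.
\end{proposition}

\begin{proof}
Take three ordered sets $C_0,C_1,C_2$ of size $n/3$, with indices modulo $3$. Direct the edges inside each set according to its ordering, and direct all other edges from $C_i$ to $C_{i+1}$. Then reverse each edge independently with probability $p$. For each $i$ this is an instance with domains $C_i\cup C_{i+1}$ and $C_{i+2}$, where $C_i$ precedes $C_{i+1}$.

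The table of the algorithm is an average of linear orderings, obtained by arranging the parts in random order. So $q_{vu}+q_{wv}+q_{uw}\ge1$ for all $u\in C_0$, $v\in C_1$ and $w\in C_2$. Hence, for some $i$, the expected error on the pairs between $C_i$ and $C_{i+1}$ is at least $\frac13$. These are more than half of the pairs of $C_i\cup C_{i+1}$. \qed
\end{proof}

For fixed $p$, Theorem~\ref{thm:sdp} gives error $o(1)$ for all three descriptions at once.

\subsection{Error averaged over the domains}\label{app:avg}

At size $\sqrt n$ no algorithm improves on reading off the queried edge, even on average over the domains.

\begin{proposition}
Let $s$ be an odd prime. For every algorithm there is an $(s,s,\frac14)$-balanced instance on which the average of $\E\,\err_D(q)$ over the domains is at least $\frac14$.
\end{proposition}

\begin{proof}
Let $V=\mathbb F_s^2$. Give each line $y=ax+b$ and each parabola $y=x^2+ax+b$ an independent uniformly random ordering. Two points with different first coordinates lie on exactly one of the lines and exactly one of the parabolas. Let their edge follow one of these two orderings, chosen by an independent fair coin. Direct the other edges in any fixed way.

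Fix $a$ and condition on the orderings of the lines of slope $a$. These lines partition $V$, and we take them as the domains. A parabola meets a line in at most two points, so the inner pairs that lie on one parabola are disjoint. The parabolas therefore orient the inner pairs independently and uniformly. Hence the inner edges are independent and backward with probability $\frac14$. By the same argument, the parabolas with a fixed $a$ also form the domains of a balanced instance.

For a random pair with different first coordinates, its line and its parabola disagree with probability $\frac12$. So the algorithm has expected error at least $\frac14$ with respect to the lines or with respect to the parabolas. That error is an average over $a$ and over the conditioned orderings, so some instance attains at least this value. \qed
\end{proof}

\subsection{Weighted setting}

The proofs of Theorems~\ref{thm:sdp}, \ref{thm:exh} and~\ref{thm:ind} do not use that the entries of $A$ are signs. They apply unchanged to any skew-symmetric matrix with entries in $[-1,1]$ whose inner entries $A_{uv}$, $u\prec v$, are independent with mean at least $\gamma$. This includes normalized vote margins, and missing comparisons recorded as $0$. Theorems~\ref{thm:sdp} and~\ref{thm:exh} also remain true if the adversary may increase any of these entries after seeing them, since this preserves both (K3) and plausibility for the true domains.

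\end{document}
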